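# Signal Recovery on Graphs: A Short Proof of the Fundamental Limits of Sampling Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the minimax lower bounds of Chen, Varma, Singh and Kovačević for recovering approximately bandlimited graph signals under uniform, experimentally designed and active sampling. We attach random signs to a block of graph frequencies. Given the samples and the other signs, the mean of each sign is the hyperbolic tangent of an explicit statistic $h$, whatever the sampling strategy. The inequality $|\tanh h|\le |h|$ then yields all three bounds in their original form, with explicit constants, at every value of the signal norm. The proof uses no packing, no reduction to hypothesis testing and no information-theoretic inequality.

## I. Introduction

Measurements from sensor, social and biological networks are naturally indexed by the nodes of a graph. Signal processing on graphs studies such data by expanding them in the eigenvectors of a matrix attached to the graph [1], [2]. One of its basic tasks is to recover a signal from its values at a few nodes. For bandlimited signals, this can be done from a designed set of nodes [3] or from randomly drawn nodes [4].

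In [5], Chen, Varma, Singh and Kovačević introduced approximately bandlimited signals. Their main theorem [5, Theorem 3] bounds the minimax recovery error from below under three sampling strategies. Its proof prunes a hypercube by the Varshamov–Gilbert lemma, estimates Kullback–Leibler divergences and applies Fano's inequality. Two steps are left informal: the cross terms in the divergence are declared small without an estimate, and the active case is asserted without a computation.

Other techniques can be adapted to this problem. The closest to ours is Assouad's method [6], in the form that Arias-Castro, Candès and Davenport developed for adaptive sensing [7]; see [8], [9] for later interactive versions. In [7], the estimate is thresholded into a family of tests, and their errors are bounded through total variation. The argument then applies the Cauchy–Schwarz inequality, Pinsker's inequality and the convexity of the divergence, and finally computes the divergence of the adaptive experiment. Gaussian priors have been used for constrained adaptive sensing [10] and for regression on graphs [11], but one must then account for the prior mass outside the signal class. The van Trees inequality [12] requires a smooth prior and a computation of Fisher information.

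In this paper, we keep Assouad's hypercube, along with two ideas from [7]: fix all coordinates but one, and sum over the coordinates before bounding the effect of adaptivity. We replace the remaining steps by one application of Bayes' rule.

**Contributions.** We provide

- a direct bound on the error in estimating one sign from actively chosen samples;
- a single, complete proof of the three lower bounds of [5]; and
- explicit constants, valid when the norm of the signal is fixed and known.

**Outline of the paper.** Section II fixes notation, and Section III describes the signal model and the sampling strategies. Section IV states and proves the lower bounds and relates the proof to known ideas. Section V concludes. The Appendix explains the conventions needed to make the statement in [5] precise.

## II. Signal Processing on Graphs

As in [5], the graph is undirected, with nodes $0,\dots,N-1$ and a symmetric weighted adjacency matrix $\mathrm A$. Let $\mathbf v_0,\dots,\mathbf v_{N-1}$ be orthonormal eigenvectors of $\mathrm A$, listed by decreasing eigenvalue. They are the columns of the *graph Fourier basis* $\mathrm V$. A *graph signal* is a vector $\mathbf x\in\mathbb R^N$, and its *graph Fourier transform* has entries $\widehat x_k=\mathbf v_k^T\mathbf x$. We use only the orthonormality of $\mathrm V$.

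For $1\le\kappa\le N/2$, let $\mathrm V_{(2,\kappa)}$ be the submatrix of $\mathrm V$ with columns $\kappa,\dots,2\kappa-1$. For $N/2<\kappa\le N$, some of these columns do not exist, and we take the last $\kappa$ columns instead. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\infty,2}$ for the largest Euclidean norm of a row.

## III. Problem Formulation

### A. Graph Signal Model

**Definition 1** ([5]). Let $1\le K\le N-1$, $\beta\ge1$ and $\mu>0$. The *approximately bandlimited* class $\mathrm{ABL}_{\mathrm A}(K,\beta,\mu)$ consists of the signals with

$$
\sum_{k=K}^{N-1}(1+k^{2\beta})\,\widehat x_k^2\le\mu\|\mathbf x\|_2^2 .
$$

The first $K$ frequency components are thus unpenalized. For $\mu=0$ the bounds below are trivial, and the Appendix treats $K=0$.

### B. Sampling & Recovery Strategies

We observe $\mathbf y=(y_1,\dots,y_m)$, where

$$
y_t=x_{\mathcal M_t}+\epsilon_t
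$$

and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. A node may be sampled more than once. Let $\omega$ denote the internal randomness of the strategy, which is independent of the signal and the noise. The nodes $\mathcal M_t$ are chosen in one of three ways:

- *uniform sampling*: they are independent, uniformly distributed functions of $\omega$;
- *experimentally designed sampling*: they are arbitrary functions of $\omega$; and
- *active sampling*: each $\mathcal M_t$ is a function of $(\omega,y_1,\dots,y_{t-1})$, which also determines the earlier nodes.

A *recovery strategy* is a sampling rule together with an estimate $\mathbf x^*$ that is a function of $(\omega,\mathbf y)$. All functions are measurable. We denote the three sets of recovery strategies by $\Theta_{\rm u}\subseteq\Theta_{\rm e}\subseteq\Theta_{\rm a}$.

## IV. Fundamental Limits of Sampling Strategies

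### A. Lower Bounds

The bounds in [5] contain $\|\mathbf x\|_2$ on their right-hand sides. We therefore give this norm a value $R>0$ and take the supremum only over signals of that norm. A lower bound for this supremum also holds for the supremum over the whole class.

**Definition 2.** The *minimax risk* of a set $\Theta$ of recovery strategies is

$$
\mathcal R(\Theta)=\inf_{(\mathbf x^*,\mathcal M)\in\Theta}\ \sup_{\substack{\mathbf x\in \mathrm{ABL}_{\mathrm A}(K,\beta,\mu)\\ \|\mathbf x\|_2=R}}\ \mathbb E_{\mathbf x}\,\frac{\|\mathbf x^*-\mathbf x\|_2^2}{\|\mathbf x\|_2^2}.
$$

**Theorem 1** ([5, Theorem 3], with explicit constants). Let $0<c<1$ be arbitrary, and set

$$
c_1=\frac12\min\Big\{\frac c2,\ 4^{-\beta},\ \frac{K^{2\beta}}{\mu}\Big\}.
$$

The following hold for every graph and all $m$, $R$ and $\sigma$.

(1) Under uniform sampling,

$$
\mathcal R(\Theta_{\rm u})\ge\max_{K\le\kappa\le N}\frac{c_1\mu}{\kappa^{2\beta}}\left(1-\frac{c\mu R^2}{\sigma^2\kappa^{2\beta+2}N}\,\|\mathrm V_{(2,\kappa)}\|_F^2\,m\right).
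$$

(2) Under experimentally designed sampling,

$$
\mathcal R(\Theta_{\rm e})\ge\max_{K\le\kappa\le N}\frac{c_1\mu}{\kappa^{2\beta}}\left(1-\frac{c\mu R^2}{\sigma^2\kappa^{2\beta+2}}\,\|\mathrm V_{(2,\kappa)}\|_{\infty,2}^2\,m\right).
$$

(3) Under active sampling, $\mathcal R(\Theta_{\rm a})$ obeys the same bound as in (2).

### B. Proof

We first consider a single unknown sign.

**Lemma 1.** Fix $\mathbf w\in\mathbb R^N$. Let $\mathbf x=\mathbf z+s\mathbf w$, where $s$ is uniform on $\{-1,1\}$, $\mathbf z$ is a random vector, and $s,\mathbf z,\omega,\epsilon$ are independent. For every active sampling rule and every real function $f$ of $(\omega,\mathbf y)$,

$$
\mathbb E(f-s)^2\ \ge\ 1-\frac1{\sigma^2}\,\mathbb E\sum_{t=1}^m w_{\mathcal M_t}^2 .
$$

*Proof.* Define

$$
h=\frac1{\sigma^2}\sum_{t=1}^m w_{\mathcal M_t}\,(y_t-z_{\mathcal M_t}).
$$

Each $\mathcal M_t$ is determined by $\omega$ and the earlier samples, so $h$ is a function of $(\omega,\mathbf z,\mathbf y)$. Given $(\omega,\mathbf z,s)$, the density of $\mathbf y$ is the product of the successive conditional densities,

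$$
\prod_{t=1}^m\frac1{\sqrt{2\pi\sigma^2}}\exp\left(-\frac{(y_t-z_{\mathcal M_t}-s\,w_{\mathcal M_t})^2}{2\sigma^2}\right).
$$

Since $s^2=1$, this is $e^{sh}$ times a positive factor that does not involve $s$. Bayes' rule gives $\mathbb E[s\mid\omega,\mathbf z,\mathbf y]=\tanh h$. Therefore

$$
\begin{aligned}
\mathbb E(f-s)^2
&\overset{(a)}{\ge}1-\mathbb E\tanh^2h
\ \overset{(b)}{\ge}\ 1-\mathbb E[h\tanh h]\\
&\overset{(c)}{=}1-\mathbb E[hs]
\ \overset{(d)}{=}\ 1-\frac1{\sigma^2}\,\mathbb E\sum_{t=1}^m w_{\mathcal M_t}^2 .
\end{aligned}
$$

Here (a) holds because the conditional mean square error is at least the conditional variance $1-\tanh^2h$. Step (b) holds because $\tanh h$ lies between $0$ and $h$, and (c) is conditioning on $(\omega,\mathbf z,\mathbf y)$. For (d), write

$$
hs=\frac1{\sigma^2}\sum_{t=1}^m\big(w_{\mathcal M_t}^2+s\,w_{\mathcal M_t}\epsilon_t\big)
$$

and note that $\epsilon_t$ has mean zero and is independent of $(s,\mathcal M_t)$. This expression also shows that $h$ is integrable. ∎

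*Proof of Theorem 1.* Fix $\kappa$ and a recovery strategy. Let $B$ be the set of nonzero indices of the columns in $\mathrm V_{(2,\kappa)}$. The index $0$ occurs only when $\kappa=N\ge2$, so $\kappa/2\le|B|\le\kappa$. Every $k\in B$ satisfies $k\le2\kappa-1$, and hence $1+k^{2\beta}\le(2\kappa)^{2\beta}$.

With independent uniform signs $s_k$, take

$$
\mathbf x=\sqrt{R^2-|B|a^2}\ \mathbf v_0+a\sum_{k\in B}s_k\mathbf v_k,
\qquad a^2=\frac{2c_1\mu R^2}{\kappa^{2\beta+1}} .
$$

The choice of $c_1$ gives $\kappa a^2\le R^2$ and $\kappa(2\kappa)^{2\beta}a^2\le\mu R^2$. By the first inequality, $\mathbf x$ is well defined and has norm $R$. By the second, it belongs to $\mathrm{ABL}_{\mathrm A}(K,\beta,\mu)$. The worst-case risk is thus at least the risk averaged over the signs.

For each $k\in B$, apply Lemma 1 with $s=s_k$, $\mathbf w=a\mathbf v_k$, $\mathbf z=\mathbf x-s\mathbf w$ and $f=\widehat{x^*}_k/a$. All of these applications refer to the same random experiment. Let $\ell_i$ be the squared norm of row $i$ of $\mathrm V_{(2,\kappa)}$, and let $L=\mathbb E\sum_t\ell_{\mathcal M_t}$. By orthonormality,

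$$
\begin{aligned}
\mathbb E\|\mathbf x^*-\mathbf x\|_2^2
&\ge\sum_{k\in B}\mathbb E\big(\widehat{x^*}_k-as_k\big)^2
\ \ge\ a^2\Big(|B|-\frac{a^2}{\sigma^2}\,\mathbb E\sum_{t=1}^m\sum_{k\in B}\mathrm V_{\mathcal M_t,k}^2\Big)\\
&\ge a^2\Big(\frac\kappa2-\frac{a^2L}{\sigma^2}\Big)
\ =\ R^2\,\frac{c_1\mu}{\kappa^{2\beta}}\Big(1-\frac{4c_1\mu R^2}{\sigma^2\kappa^{2\beta+2}}\,L\Big).
\end{aligned}
$$

Under uniform sampling, $L=m\|\mathrm V_{(2,\kappa)}\|_F^2/N$. Under any sampling rule, $L\le m\|\mathrm V_{(2,\kappa)}\|_{\infty,2}^2$. Since $4c_1\le c$, dividing by $R^2$ proves (1), (2) and (3). ∎

### C. Discussion

Active sampling needs no separate argument. Feedback can influence which nodes are sampled, but the likelihood remains proportional to $e^{sh}$, and the strategy enters the final bound only through $L$. Cross terms between frequencies never appear, because the other frequencies are part of $\mathbf z$ and are subtracted in $h$.

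Lemma 1 is exact to first order. Take $\mathbf z=0$ and a fixed sampling set, and put $\gamma=\sigma^{-2}\sum_t w_{\mathcal M_t}^2$. The estimate $h/(1+\gamma)$ has error $1/(1+\gamma)=1-\gamma+O(\gamma^2)$, while the lemma gives $1-\gamma$.

The ingredients of the lemma are classical. The posterior mean $\tanh h$ is standard for the Gaussian channel with binary input [13], and step (c) is an instance of the Nishimori identity [14]. In the language of divergences, step (a) expresses a two-point quadratic Bayes risk through the triangular discrimination of Le Cam [15]. Step (b) is the known bound of that quantity by half the Jeffreys divergence [16]. Our contribution is to combine these steps so that the divergences need not be introduced and the linear expression in Theorem 1 appears directly.

## V. Conclusions

We proved the three minimax lower bounds for approximately bandlimited graph signals by one argument. It computes the posterior mean of a single sign, bounds it by $|\tanh h|\le|h|$, and sums over a block of frequencies. The argument covers randomized and active strategies and holds at every signal norm. We did not revisit the upper bounds of [5] or its convergence rates for particular types of graphs.

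## Appendix: Conventions in Theorem 1

The statement in [5] leaves four points open. We explain our treatment of each. Nothing here is used in the proof of Theorem 1.

**A. The signal norm.** Without a constraint on the norm, the minimax relative risk equals $1$ for every $m$. The estimate $\mathbf x^*=0$ attains $1$. Conversely, $\pm R\mathbf v_0$ lie in the class, and Lemma 1 with $\mathbf z=0$ and $\mathbf w=R\mathbf v_0$ gives relative risk at least $1-mR^2/\sigma^2$, which tends to $1$ as $R\to0$. The fixed-norm statement is therefore the informative one, and it implies the unconstrained one for any value of the norm on the right-hand side.

**B. The constant $c_1$.** If $\mu\le(2K)^{2\beta}$, our $c_1$ depends only on $c$ and $\beta$. For large $\mu$, a dependence on $K^{2\beta}/\mu$ is unavoidable. The minimax risk is at most $1$, while the term $\kappa=K$ tends to $c_1\mu/K^{2\beta}$ as $R\to0$. Any valid constant thus satisfies $c_1\le K^{2\beta}/\mu$.

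**C. The range $\kappa>N/2$.** The definition of $\mathrm V_{(2,\kappa)}$ in [5] applies only when $2\kappa\le N$, and there it agrees with ours. Our extension makes the theorem true on the whole printed range $K\le\kappa\le N$. Simply dropping the missing columns would make it false. The matrix $\mathrm V_{(2,N)}$ would be empty, so (2) would give the bound $c_1\mu/N^{2\beta}$ for every $m$. However, when $N$ divides $m$, averaging $m/N$ samples at each node has risk $N^2\sigma^2/(mR^2)$, which tends to $0$.

**D. The case $K=0$.** The term $\kappa=0$ is undefined, so we take $1\le\kappa\le N$. The class is now given by

$$
\sum_{k\ge1}k^{2\beta}\,\widehat x_k^2\le(\mu-1)\|\mathbf x\|_2^2 .
$$

For $\mu\le1$ it is degenerate, containing at most the multiples of $\mathbf v_0$. For $\mu>1$ it contains $\mathrm{ABL}_{\mathrm A}(1,\beta,\mu-1)$. Applying Theorem 1 to this subclass gives all three bounds with the original $\mu$, where $c_1$ is the constant of the subclass multiplied by $(\mu-1)/\mu$.
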